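# A Two-Thirds Law for the Kernel Fisher Discriminant Test of Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many observations the kernel Fisher discriminant (KFDA) test of Li and Song needs to detect an omitted interaction among $m$ of $p$ covariates, as $p$ grows. For a Gaussian kernel on the median-heuristic scale, independent symmetric covariates and symmetric errors, the answer is $p^{2m/3}$. Below this order no regularization parameter helps. Above it, a parameter of order $1/n$ gives a consistent test. Rademacher bootstrap critical values lower the exponent by $0$, $1/6$ or $1/12$, according to $m$ modulo 3. We also show that the estimated covariance operator applies a Student-$t$ score to the residuals. As a result, the feasible test can need fewer observations than the test based on the true covariance operator, by an arbitrarily large power of $p$.

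**Keywords:** Regression Models, KFDA, High Dimension, Sample Complexity, Regularization

**JEL Classification:** C12, C52, C55

## 1. Introduction

An omnibus specification test detects every fixed deviation from a regression model once the sample is large enough. With many covariates, the practical question is how large that is.

Local smoothing tests (Zheng, 1996) respond to high-frequency deviations but deteriorate with the dimension. Integrated conditional moment tests (Bierens, 1982) give such deviations little weight. Li & Song (n.d.) proposed the KFDA test for the case in which both difficulties are present. It normalizes the kernel mean of the residuals by a residual-weighted covariance operator, which turns the spectral weights $\lambda_j$ into $\lambda_j/(\lambda_j+\gamma_n)$. Their simulations use a product of sines in twenty covariates, while their theory holds the dimension fixed.

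We ask what the normalization achieves against such deviations when the dimension grows. The population weights suggest that a small enough $\gamma_n$ gives any direction full weight. However, the operator must be estimated from the sample being tested, and this changes the answer.

**A two-thirds law.** For an interaction of order $m$, such as $\prod_{s\le m}\sin(bx_s)$ with normal covariates, some choice of $\gamma_n$ makes the studentized statistic diverge if and only if $n/p^{2m/3}\to\infty$. With the true operator, the threshold for this example is $p^{m/2}$. With a fixed $\gamma$, it is at least $p^{m-o(1)}$.

**A small gain from exact critical values.** For the Rademacher bootstrap with $\gamma_n\ge1/n$, the best exponent is $2m/3$, $2m/3-1/6$ or $2m/3-1/12$, according as $m\equiv0,1,2\pmod 3$.

**An implicit Student-$t$ score.** At $\gamma_n=r/n$, the statistic responds to the transformed residual $\varepsilon/(r+a\varepsilon^2)$. When $3$ does not divide $m$, we compute $a$ and the constant in front of $p^{2m/3}$ at which the power jumps from zero to one.

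**An advantage from estimating the operator.** For every $M$, there is a deviation that the feasible statistic detects with any $n\gg p^{2/3}$ in the range we study, while its counterpart with the true operator needs $n\gg p^{M/2}$.

Section 2 gives the model and Section 3 the statistic. Section 4 contains the asymptotic results, and Section 5 treats the bootstrap. Section 6 discusses earlier work and the scope of the results, and Section 7 concludes. All proofs are in the appendices.

## 2. Model and Covariance Operator in High Dimension

### 2.1. Assumptions

We observe $n$ independent copies of $(Y,X)$ with $X\in\mathbb R^p$, and
$$\varepsilon:=Y-\mathcal M_{\theta_0}(X)=R(X)+u .$$
The null hypothesis is $R=0$. Except in Corollary 1, $\theta_0$ is known, so there is no estimation effect to project out. Limits are taken as $p\to\infty$.

- **Assumption 1.** The coordinates of $X$ are i.i.d. from a fixed symmetric law with unit variance. The error $u$ is independent of $X$ and has a fixed symmetric law without atoms. Both laws have moments of all orders.
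- **Assumption 2.** The kernel is $k(x,y)=\exp(-\tau\|x-y\|^2/2)$, where $\tau=t/p$ and $t>0$ is fixed.
- **Assumption 3.** $R$ is a fixed bounded function of the first $m\ge1$ coordinates and is odd in each of them.
- **Assumption 4.** $n=p^{\kappa+o(1)}$ with $0<\kappa<m$, and $\gamma_n$ is a bounded sequence of positive numbers.

Assumption 2 is the scaling of the median heuristic. Assumption 4 places no lower bound on $\gamma_n$.

Put $\pi(x)=x_1\cdots x_m$. Call $R$ *regular* if $\mathbb E(\pi(X)\mid R(X))$ is not almost surely zero. This holds whenever $\mathbb E(R\pi)\ne0$. For normal covariates and $R(x)=\prod_{s\le m}\sin(bx_s)$ with $b\neq0$, we have $\mathbb E(R\pi)=(be^{-b^2/2})^m\neq 0$.

### 2.2. The Spectrum

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, write $k_x=k(x,\cdot)$, and set
$$S=\mathbb E(k_X\otimes k_X),\qquad \Sigma=\mathbb E(\varepsilon^2k_X\otimes k_X).$$
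Then $cS\preceq\Sigma\preceq CS$, where $c,C$ denote positive constants independent of $p$. The operator $S$ has trace one. Its nonzero eigenvalues $\lambda_j$ are those of the integral operator $\mathsf K$ with kernel $k$ on $L^2(\mathbb P_X)$.

**Lemma 1.** The eigenvectors of $S$ can be grouped into levels $0,1,2,\dots$ so that the following holds for each fixed $\ell$.

(a) Levels $0,\dots,\ell$ contain $O(p^\ell)$ eigenvalues. The eigenvalues of level at least $\ell$ are $O(p^{-\ell})$. At least $\binom p\ell$ eigenvalues of level $\ell$ are asymptotic to $e^{-t}\tau^\ell$.

(b) Let $k_x^{\le}$ be the projection of $k_x$ on levels $0,\dots,\ell$, and let $k_x^>=k_x-k_x^\le$. Then $\|k_X^>\|_{\mathcal H}^2\xrightarrow{p}\mathbb P(\mathrm{Poisson}(t)>\ell)$.

Proof: See Section A.1. □

Define $d(\gamma)^2=\sum_j\lambda_j^2/(\lambda_j+\gamma)^2$, and let $\delta(\beta)$ be the distance from $\beta$ to the nearest integer. We always have $d(\gamma)^2\le1/\gamma$. If $\gamma=p^{-\beta+o(1)}$ with $\beta\ge0$, then splitting the sum at level $\ell=\lfloor\beta\rfloor$ gives
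$$d(\gamma)^2=p^{o(1)}\big(p^\ell+\gamma^{-2}p^{-\ell-1}\big)=p^{\beta-\delta(\beta)+o(1)}.\tag{1}$$

## 3. The KFDA Statistic

### 3.1. Matrix Form

Let $\hat\mu=n^{-1}\sum_i\varepsilon_ik_{X_i}$ and $\hat\Sigma=n^{-1}\sum_i\varepsilon_i^2k_{X_i}\otimes k_{X_i}$. Define
$$\widehat K_{ij}=\varepsilon_ik(X_i,X_j)\varepsilon_j,\qquad H=\widehat K(\widehat K+n\gamma_nI)^{-1}.$$
The maximized Fisher ratio $n\|(\hat\Sigma+\gamma_nI)^{-1/2}\hat\mu\|^2_{\mathcal H}$ equals $\sum_{i,j}H_{ij}$. Li and Song center it by $\operatorname{tr}H$ and scale it by $\sqrt2\,\hat d_2$, where $\hat d_2^2=\operatorname{tr}H^2$. Their studentized statistic is therefore
$$\hat T_n=\frac{Q_n}{\sqrt2\,\hat d_2},\qquad Q_n=\sum_{i\ne j}H_{ij}.$$
The *studentized test* rejects when $\hat T_n>\Phi^{-1}(1-\alpha)$, where $0<\alpha<1/2$.

For independent Rademacher variables $v_i$, put
$$Q_n^*=\sum_{i\ne j}v_iv_jH_{ij},\qquad \hat T_n^*=\frac{Q_n^*}{\sqrt2\,\hat d_2},\qquad V_n=\sum_{i\ne j}H_{ij}^2 .$$
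The starred statistics are those of the sample $(X_i,v_i\varepsilon_i)$, which satisfies the null hypothesis. Given the data, $Q_n^*$ has mean zero and variance $2V_n$.

### 3.2. A Spectral Heuristic

The relevant scales are
$$\rho=\max(n\gamma_n,1),\qquad\bar\gamma=\rho/n,\qquad d_n=d(\bar\gamma),\qquad\Delta_n=n^2p^{-m}/\rho .$$
Levels above $\kappa$ contain many more directions than there are observations. They act on the Gram matrix like a multiple of the identity, so the effective regularization is $\bar\gamma$, however small $\gamma_n$ is. A direction of level $m$ then receives weight $p^{-m}/\bar\gamma$ and shifts $Q_n$ by about $\Delta_n$. The same multiple of the identity makes $\hat d_2$ at least of order $\sqrt n/\rho$. The ratio of these two quantities is $n^{3/2}p^{-m}$.

This argument is only a guide. The matrix $H$ is a nonlinear function of the residuals, and at $\gamma_n\asymp1/n$ one cannot replace $\hat\Sigma$ by $\Sigma$. The proofs work with $H$ directly.

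## 4. Asymptotic Results

### 4.1. Distribution under the Alternative

The first result says that, for every regularization sequence, the alternative acts on $Q_n$ as a deterministic shift. For noninteger $\kappa$ and $r>0$, define
$$a_\kappa=\mathbb P(\mathrm{Poisson}(t)>\kappa),\qquad\psi(y)=\frac{y}{r+a_\kappa y^2}.$$
Up to a constant factor, $\psi$ is the location score of a scaled Student-$t$ law.

**Theorem 1 (Shift under the Alternative).** Under Assumptions 1–4, there is a bounded deterministic sequence $\zeta_n$ with the following property. Put $b_n=e^{-t}t^m\zeta_n^2\Delta_n$. For every deterministic $s_n\ge c(d_n+\Delta_n)$ and every bounded $\phi$ with three bounded derivatives,
$$\mathbb E\,\phi\Big(\frac{Q_n-b_n}{s_n}\Big)-\mathbb E\,\phi\Big(\frac{Q_n^*}{s_n}\Big)\longrightarrow0.\tag{2}$$

(a) If $R$ is regular, there is $r_0\geq1$ such that $\liminf|\zeta_n|>0$ whenever $\gamma_n=r/n$ with fixed $r\ge r_0$. If $\mathbb E(R\pi)\ne0$, this holds for all sequences with $n\gamma_n\ge r_0$.

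(b) If $\kappa$ is not an integer and $\gamma_n=r/n$ with fixed $r>0$, then
$$b_n=e^{-t}t^m\,n^2p^{-m}\Big\{r\big[\mathbb E\,\psi(\varepsilon)\pi(X)\big]^2+o(1)\Big\}.$$

Proof: See Section A.2. □

### 4.2. The Detection Threshold

**Theorem 2 (Two-Thirds Law).** Let Assumptions 1–4 hold.

(i) If $n=O(p^{2m/3})$, then $\hat T_n=O_p(1)$ for every sequence $\gamma_n$.

(ii) If $n=o(p^{2m/3})$, then for every sequence $\gamma_n$ the Lévy distance between the laws of $\hat T_n$ and $\hat T_n^*$ tends to zero. If also $\gamma_n=o(p^{-1/2})$, the power of the studentized test is at most $\alpha+o(1)$.

(iii) If $n/p^{2m/3}\to\infty$, $R$ is regular and $\gamma_n=r/n$ with fixed $r\ge r_0$, then $\hat T_n\xrightarrow{p}\infty$. Under the null, this test has level at most $\alpha+o(1)$.

(iv) If $3$ does not divide $m$, $n/p^{2m/3}\to\vartheta\in(0,\infty)$ and $\gamma_n=r/n$ with fixed $r>0$, then
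$$\hat T_n\xrightarrow{p}\ \vartheta^{3/2}\,\frac{e^{-t}t^m\,r\,[\mathbb E\,\psi(\varepsilon)\pi(X)]^2}{a_\kappa\sqrt{2\,\mathbb E[\varepsilon^2\psi(\varepsilon)^2]}},\qquad\kappa=\frac{2m}3 .$$

Proof: See Section A.3. □

*Remark.* The limit in (iv) is a constant. When it is nonzero, the limiting power jumps from zero to one at the value of $\vartheta$ for which it equals $\Phi^{-1}(1-\alpha)$.

The threshold persists when a parameter of fixed dimension is estimated. We use Le Cam's device of rounding the estimator to a grid.

**Corollary 1.** Suppose in addition that $u$ is normal, $\theta$ has fixed dimension, and $\mathbb E(\mathcal M_\theta(X)-\mathcal M_{\theta_0}(X))^2\le C\|\theta-\theta_0\|^2$. Let $\hat\theta=\theta_0+O_p(n^{-1/2})$ have coordinates in $n^{-1/2}\mathbb Z$. Then the conclusions about $\hat T_n$ in (i), (iii) and (iv) remain true when $\varepsilon_i$ is replaced by $Y_i-\mathcal M_{\hat\theta}(X_i)$: it is respectively bounded in probability, divergent, and convergent to the stated constant.

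Proof: See Section A.3. □

### 4.3. True versus Estimated Covariance Operator

The counterpart of $\hat T_n$ that uses the true operator is
$$T_n^\circ=\frac{n^{-1}\sum_{i\ne j}\varepsilon_i\varepsilon_j\langle k_{X_i},(\Sigma+\gamma_nI)^{-1}k_{X_j}\rangle_{\mathcal H}}{\sqrt2\,\|\Sigma(\Sigma+\gamma_nI)^{-1}\|_{\mathrm{HS}}}.$$

**Theorem 3.** Let Assumptions 1–3 hold, and fix an integer $M\geq 1$.

(i) If $\mathbb E(R\pi)\ne0$, $\gamma_n=p^{-m}$ and $n/p^{m/2}\to\infty$, then $T_n^\circ\xrightarrow{p}\infty$.

(ii) If $R$ is orthogonal to all polynomials of degree less than $M$ and $n=O(p^{M/2})$, then $T_n^\circ=O_p(1)$ for every sequence $\gamma_n>0$.

(iii) For normal covariates and $m=1$, there is a regular $R$ that is orthogonal to all polynomials of degree less than $M$.

Proof: See Section A.4. □

*Remark.* Neither statistic dominates the other. For a product of sines, estimating the operator raises the threshold from $p^{m/2}$ to $p^{2m/3}$. For the deviation in (iii), it lowers the threshold from at least $p^{M/2}$ to $p^{2/3}$. There $R$ has no linear component, but the conditional mean of the transformed residual does.

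## 5. Power with Bootstrap Critical Values

The normalizer $\hat d_2$ includes the diagonal of $H$, so the studentized test can be conservative. One might suspect that this causes the exponent $2m/3$. The *bootstrap test* rejects when $Q_n$ exceeds the conditional $(1-\alpha)$-quantile of $Q_n^*$. This is the multiplier bootstrap of Li and Song with Rademacher multipliers. Under Assumption 1 it is a randomization test, valid in finite samples.

**Theorem 4.** Let Assumptions 1–4 hold, with $n\gamma_n\ge1$ and $\gamma_n=p^{-\beta+o(1)}$.

(i) If $2\kappa+\beta+\delta(\beta)<2m$, the power of the bootstrap test tends to $\alpha$.

(ii) If $2\kappa+\beta+\delta(\beta)>2m$ and $\liminf|\zeta_n|>0$, the power tends to one.

Proof: See Section A.5. □

The function $\beta+\delta(\beta)$ is nondecreasing, so $\beta=\kappa$ is a best choice. By Theorem 1(a), the critical exponent for regular $R$ is the root of $3\kappa+\delta(\kappa)=2m$, namely
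$$\kappa_m=\frac{2m}3-\begin{cases}0,&m\equiv0\pmod 3,\\ 1/6,&m\equiv1\pmod 3,\\ 1/12,&m\equiv2\pmod 3.\end{cases}$$
A fixed regularization parameter has $\beta=0$, and its power tends to $\alpha$ for every $\kappa<m$.

## 6. Discussion

### 6.1. Spectrally Regularized Tests

KFDA testing originates with Harchaoui et al. (2007). Balasubramanian et al. (2021) and Hagrass et al. (2024) obtain minimax separation rates for regularized kernel tests. For regression, Sang et al. (2026) obtain such rates with an operator estimated from an independent sample of covariates. They assume a fixed polynomial eigenvalue decay and an effective dimension smaller than that sample.

Here the spectrum changes with $p$, the operator is built from the residuals being tested, and $\gamma_n$ may be arbitrarily small. To our knowledge, the exponents of Theorems 2 and 4 and the reversal in Section 4.3 have not appeared before.

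### 6.2. Kernel Methods in High Dimension

The closest power analysis is that of Yan & Zhang (2023), for the unregularized two-sample statistic. They show that its power is trivial when the first $2j-2$ moments agree and $n=o(p^{2j-5/2})$. The required sample size thus grows by about one power of $p$ per order. In our model, the Fisher normalization reduces the cost per order from one power of $p$ to two thirds of a power, and no further.

That high levels act as an additional ridge is known from El Karoui (2010) and Ghorbani et al. (2021). The use of hypercontractivity in this setting follows Mei et al. (2022). Those papers study spectra and prediction error. A power analysis requires the law of $Q_n$ under the alternative, which we obtain from leave-one-out formulas and Lindeberg's replacement method (see Chatterjee, 2006).

### 6.3. Reflection Invariance and Transformed Responses

Boot & Ligtenberg (2023) use the same matrix form, together with sign symmetry, to find the null law of the continuously updated GMM objective with many moments. They also identify the conservativeness caused by the diagonal.

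Our regularity condition is modeled on the generative exponent of Damian et al. (2024), which measures how far a transformation of the response can lower the polynomial degree of a signal. Dandi et al. (2024) found that reusing data in gradient descent has a similar effect. Theorem 1(b) shows that covariance estimation also supplies such a transformation, and identifies it.

### 6.4. Scope

The exponents describe these particular tests and are not minimax bounds. A procedure that searches over subsets of $m$ coordinates can use far fewer observations.

Symmetry of the errors is a substantive assumption, because $\mathbb Eu=0$ does not imply $\mathbb E\psi(u)=0$. We make no claim about size without it. We also do not treat parameters of growing dimension, the projected kernel of Li and Song, data-dependent $\gamma_n$, or bootstrap power for $\gamma_n<1/n$.

## 7. Conclusion

In the model studied here, the Fisher normalization gives a polynomial gain against high-order deviations in high dimension. With $n=p^\kappa$ observations, a fixed regularization parameter misses interactions of order above $\kappa$, whereas a parameter of order $1/n$ reaches every order below $3\kappa/2$. The population spectral weights do not predict this limit. They also miss the transformation of the residuals, which lets the feasible test detect some deviations far beyond the reach of its population counterpart.

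## References

Balasubramanian, K., Li, T., & Yuan, M. (2021). On the optimality of kernel-embedding based goodness-of-fit tests. *Journal of Machine Learning Research*, 22(1), 1–45.

Bierens, H. J. (1982). Consistent model specification tests. *Journal of Econometrics*, 20, 105–134.

Boot, T., & Ligtenberg, J. W. (2023). Identification- and many instrument-robust inference via invariant moment conditions. arXiv:2303.07822.

Carbery, A., & Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 233–248.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Annals of Probability*, 34, 2061–2076.

Damian, A., Pillaud-Vivien, L., Lee, J. D., & Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *Conference on Learning Theory*.

Dandi, Y., Troiani, E., Arnaboldi, L., Pesce, L., Zdeborová, L., & Krzakala, F. (2024). The benefits of reusing batches for gradient descent in two-layer networks. *International Conference on Machine Learning*.

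de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields*, 75, 261–277.

El Karoui, N. (2010). The spectrum of kernel random matrices. *Annals of Statistics*, 38, 1–50.

Ghorbani, B., Mei, S., Misiakiewicz, T., & Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49, 1029–1054.

Hagrass, O., Sriperumbudur, B. K., & Li, B. (2024). Spectral regularized kernel goodness-of-fit tests. *Journal of Machine Learning Research*, 25. arXiv:2308.04561.

Harchaoui, Z., Bach, F., & Moulines, E. (2007). Testing for homogeneity with kernel Fisher discriminant analysis. *Advances in Neural Information Processing Systems*, 20.

Li, Y., & Song, X. (n.d.). Testing regression models with kernel Fisher discriminant analysis. Working paper.

Mei, S., Misiakiewicz, T., & Montanari, A. (2022). Generalization error of random feature and kernel methods: Hypercontractivity and kernel matrix concentration. *Applied and Computational Harmonic Analysis*, 59, 3–84.

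Mossel, E., O'Donnell, R., & Oleszkiewicz, K. (2010). Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, 171, 295–341.

Rudi, A., Canas, G. D., & Rosasco, L. (2013). On the sample complexity of subspace learning. *Advances in Neural Information Processing Systems*, 26.

Sang, S., Lin, S.-B., & Zhu, X. (2026). Spectral regularization for regression specification testing. arXiv:2611.41238.

Yan, J., & Zhang, X. (2023). Kernel two-sample tests in high dimensions: Interplay between moment discrepancy and dimension-and-sample orders. *Biometrika*, 110, 411–430.

Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. *Journal of Econometrics*, 75, 263–289.

## Appendix A. Proofs

The following notation is used in both appendices. Lemmas 2–5 are in Appendix B.

Write $W\prec y$, or $W=O_\prec(y)$, if $\|W\|_{L^q}\le C_{q,\epsilon}\,p^\epsilon y$ for all $q\ge1$ and $\epsilon>0$, uniformly in any suppressed indices. This relation is preserved by sums, products and conditional expectations. A variable is *negligible* if it is $O_\prec(p^{-D})$ for every $D$. An event is *overwhelming* if the indicator of its complement is negligible.

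Put
$$\sigma=d_n+\Delta_n,\qquad\eta=p^{-1/2}+n^{-1/2}+np^{-m}.$$
Then $\eta=O(p^{-c})$, $\Delta_n/n\le\eta$, and $c\le d_n\le\bar\gamma^{-1/2}\le\sqrt n$. Let $\Pi$ be the projection onto functions that are odd in each of the first $m$ coordinates.

Set $z_j=\varepsilon_j\sqrt{\rho/(n\gamma_n)}$. Replacing $(\varepsilon_j,n\gamma_n)$ by $(z_j,\rho)$ leaves $H$ unchanged. A *mixed sample* consists of $n-O(1)$ independent pairs. Each pair is either *original*, with the law of $(X_1,z_1)$, or *randomized*, with the law of $(X_1,v_1z_1)$. We denote the pairs by $(X_j,z_j)$ in both cases. With $k_j=k_{X_j}$, define
$$A=\rho I+\sum_jz_j^2\,k_j\otimes k_j,\qquad G(x,y)=\rho\langle k_x,A^{-1}k_y\rangle_{\mathcal H},\qquad a(x)=G(x,x)\in[0,1],$$
$$g_j=z_jA^{-1}k_j,\qquad f=\sum_jg_j,\qquad h=\sum_jg_j^2.$$
Then $H_{ij}=z_ig_j(X_i)$. A superscript $(j)$ means that pair $j$ is deleted. Let $\bar a(x)$ be the mean of $a(x)$, at a fixed $x$, for a sample of size $n-1$. It does not depend on which pairs are randomized.

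With $a_0\in(0,1]$ from Lemma 2(b), put
$$\varphi(z,a)=\frac{\rho z}{\rho+(a\vee a_0)z^2},\qquad\omega(z,a)=z\,\varphi(z,a).$$
At $z=\pm z_j$, these functions and their Lipschitz constants in $a$ are at most $C(1+\varepsilon_j^4)$. Indeed, either $|z_j|=|\varepsilon_j|$ and $\rho\ge1$, or $\rho=1$ and they are bounded. The sequence in Theorem 1 is
$$\zeta_n=\mathbb E\big[\varphi(z_1,\bar a(X_1))\,\pi(X_1)\big],$$
computed for an original pair. It is bounded.

### A.1 Proof of Lemma 1

The operator $\mathsf K$ is the $p$-fold tensor power of the trace-one operator with the univariate kernel
$$\sum_{i\ge0}e^{-\tau x^2/2}e^{-\tau y^2/2}(\tau xy)^i/i! .$$
Let $\nu_0\ge\nu_1\ge\cdots$ and $\chi_0,\chi_1,\dots$ be its eigenvalues and eigenfunctions. Each term of the series is positive semidefinite of rank one, and the terms with $i\ge J$ have total trace $O(\tau^J)$. Hence $\sum_{i\ge J}\nu_i=O(\tau^J)$. Treating even and odd functions separately gives
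$$\nu_0=1-\tau+O(\tau^2),\qquad\nu_1=\tau+O(\tau^2),\qquad\chi_1(x)\to x\ \text{ in }L^2,$$
with a suitable choice of sign.

Assign the eigenvalue $\prod_s\nu_{i_s}$ to level $\sum_si_s$. Part (a) follows, with its last assertion coming from indices $i_s\in\{0,1\}$.

For (b), given $X=x$, let $I_1,\dots,I_p$ be independent with $\mathbb P(I_s=i)=\nu_i\chi_i(x_s)^2$. Then $\|k_x^>\|_{\mathcal H}^2=\mathbb P(\sum_sI_s>\ell)$. Since $\chi_1^2\to x^2$ in $L^1$, we have, in probability over $X$,
$$\sum_s\mathbb P(I_s=1)\to t,\qquad\max_s\mathbb P(I_s=1)\to0,\qquad\sum_s\mathbb P(I_s\ge2)\to0 .$$
The Poisson limit theorem gives (b). □

### A.2 Proof of Theorem 1

Take a mixed sample of size $n-1$ with $N$ original pairs. Let $(x,z)$ be a further, independent original pair, and let $\mathbb E_0$ integrate over it alone. By (8), adding this pair changes $Q$ by $L+B$, up to a negligible error, where
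$$L=2\varphi(z,a(x))f(x),\qquad B=-\omega(z,a(x))\{f(x)^2-h(x)\}.$$
Here $L$ is odd in $z$ and $B$ is even. Lemma 4 gives
$$L\prec\sigma/\sqrt n,\qquad B\prec\min(\sigma^2/n,\ \sigma/\sqrt n).\tag{3}$$

*Step 1: the cross term.* Let $x'$ be $x$ with its first coordinate negated. Since $(x',-z)$ has the same law as $(x,z)$,
$$\mathbb E_0(LB)=\tfrac12\,\mathbb E_0\{(LB)(x,z)-(LB)(x',z)\}.$$
By Lemma 4, passing from $x$ to $x'$ changes $f$ by $O_\prec(\eta)$, $a$ by $O_\prec((np)^{-1/2})$, and $h$ by $O_\prec(d_n(np)^{-1/2})$. It therefore changes $L$ by $O_\prec(\eta)$ and $B$ by $O_\prec(\eta\sigma/\sqrt n)$. With (3), this gives
$$\mathbb E_0(LB)\prec\eta\sigma^2/n.\tag{4}$$

*Step 2: the mean increment.* We show that
$$\mathbb E\,\big|\mathbb E_0L-2Nb_n/n^2\big|\le p^{o(1)}\sqrt\eta\,\sigma/n.\tag{5}$$
Let $\tilde a$ be the average of $a$ over the $2^m$ sign changes of the first $m$ coordinates. By Lemma 4, replacing $a$ by $\tilde a$ in $L$ costs $O_\prec(\sigma/(n\sqrt p))$.

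The conditional mean of $\varphi(z,\tilde a(x))$, given $x$ and the sample, is odd in each of the first $m$ coordinates of $x$. Under $\mathbb E_0$ we may therefore replace $f$ by $\Pi f$. Since $\Pi f(x)\prec\Delta_n/n$, we may then replace $\tilde a$ by $\bar a$ at a cost of $O_\prec(n^{-1/2}\Delta_n/n)$. Now (7) and Lemma 2(c) yield
$$\mathbb E_0L=2e^{-t}\tau^m\zeta_n\sum_jw_j\pi(X_j)+O_\prec(\eta\sigma/n).$$

By the definition of $w_j$ and Lemma 4(c),
$$\rho w_j\pi(X_j)=\varphi(z_j,\bar a(X_j))\pi(X_j)-W_j+O_\prec(n^{-1/2}),$$
where $W_j=\omega(z_j,\bar a(X_j))\,\pi(X_j)f^{(j)}(X_j)\prec1$. The first terms on the right are independent. Their mean is $\zeta_n$ for an original pair and zero for a randomized pair, so their sum is $N\zeta_n+O_\prec(\sqrt n)$.

Let $\mathbb E_j$ integrate over pair $j$. The reflection of Step 1 preserves $\omega(z_j,\bar a(X_j))$ and negates $\pi(X_j)$, so Lemma 4(d) gives $\mathbb E_jW_j\prec\eta$. For $l\ne j$, Lemma 4(b) gives $W_j-W_j^{(l)}\prec d_n/n\le\eta$. Hence
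$$\mathbb E(W_jW_l)=\mathbb E\big(W_j^{(l)}\,\mathbb E_lW_l\big)+O_\prec(\eta)=O_\prec(\eta).$$
Thus $\mathbb E|\sum_jW_j|\le p^{o(1)}n\sqrt\eta$. Since $b_n/n^2=e^{-t}\tau^m\zeta_n^2/\rho$, this proves (5).

*Step 3: replacement.* Let $Q^{[i]}$ be the statistic when pairs $1,\dots,i$ are original and the others are randomized. Put $c_i=i(i-1)b_n/n^2$ and $\mu_i=c_i-c_{i-1}=2(i-1)b_n/n^2$. Let $U$ be the statistic without pair $i$, minus $c_{i-1}$. Up to negligible errors,
$$Q^{[i]}-c_i=U+L+B-\mu_i,\qquad Q^{[i-1]}-c_{i-1}=U+v_iL+B .$$
Expand $\phi(\cdot/s_n)$ to second order at $U$, and integrate over pair $i$ and $v_i$. The two expectations differ by at most a constant times
$$\frac{\mathbb E|\mathbb E_0L-\mu_i|}{s_n}+\frac{\mathbb E|2\mathbb E_0(LB)-2\mu_i\mathbb E_0(L+B)+\mu_i^2|}{s_n^2}+\frac{\mathbb E(|L|+|B|+\mu_i)^3}{s_n^3}.$$
We have $0\le\mu_i\le C\sigma/n$. By (3)–(5), with $N=i-1$, the bound is at most $p^{o(1)}\sqrt\eta/n$. Summing over $i$, and using $c_n=b_n(1-1/n)$, proves (2).

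*Step 4: part (a).* Let $r=n\gamma_n\ge1$, and let $X^0$ be $X$ with its first $m$ coordinates set to zero. Then $|\bar a(X)-\bar a(X^0)|\le2\|k_X-k_{X^0}\|_{\mathcal H}\prec p^{-1/2}$. Since $X^0$ is independent of $(\varepsilon,\pi(X))$,
$$\zeta_n=\mathbb E\,\Psi\Big(\frac{\bar a(X^0)\vee a_0}{r}\Big)+o(1),\qquad\Psi(y)=\mathbb E\,\frac{\varepsilon\pi(X)}{1+y\varepsilon^2}.$$
If $R$ is regular, the Weierstrass theorem gives a least $j$ with $\mathbb E(R^j\pi)\ne0$. By Assumption 3 it is odd, say $j=2i+1$. The binomial formula gives $\mathbb E(\varepsilon^l\pi)=0$ for $l<j$, and $\mathbb E(\varepsilon^j\pi)=\mathbb E(R^j\pi)$. Therefore
$$\Psi(y)=(-y)^i\,\mathbb E(R^j\pi)+O(y^{i+1})\qquad\text{as }y\downarrow0 .$$
For large $r_0$, the continuous function $\Psi$ has no zero on $(0,1/r_0]$, and none on $[0,1/r_0]$ if $i=0$. Its argument above lies in $[a_0/r,1/r]$, which proves (a).

*Step 5: part (b).* Take $\ell=\lfloor\kappa\rfloor$ in Lemma 1. On the event (10),
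$$\mathbb E_0\langle k_x^\le,\rho A^{-1}k_x^\le\rangle_{\mathcal H}\le C(\log n)^2\bar\gamma\,p^\ell\to0.$$
The operator $I-\rho A^{-1}$ is positive semidefinite with trace at most $n$, so
$$\mathbb E_0\langle k_x^>,(I-\rho A^{-1})k_x^>\rangle_{\mathcal H}\le Cnp^{-\ell-1}\to0.$$
By Cauchy–Schwarz and Lemma 1(b), $a(x)\xrightarrow{p}a_\kappa$. Lemma 4(c) gives $\bar a(x)\xrightarrow{p}a_\kappa$, and Lemma 3 gives $a_\kappa\ge a_0$. Hence $\zeta_n\to\sqrt{r\rho}\;\mathbb E\,\psi(\varepsilon)\pi(X)$, which is (b). □

### A.3 Proof of Theorem 2 and Corollary 1

Let $D_n^2=\mathbb E\hat d_2^2$. Lemma 5 gives
$$\hat d_2/D_n\xrightarrow{p}1,\qquad d_n\le CD_n,\qquad\Delta_n/D_n\le Cn^{3/2}p^{-m}.$$

(i) Apply (2) with $s_n=\sqrt2D_n$. Since $\mathbb E(\hat T_n^*)^2\le1$ and $b_n/s_n$ is bounded, $\hat T_n$ is bounded in probability.

(ii) Now $b_n/s_n\to0$, so (2) and tightness give the first assertion.

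Suppose that $\gamma_n=o(p^{-1/2})$. If $n\gamma_n\le1$, then $D_n^2\ge cn$. Otherwise the eigenvalues of level one give $D_n^2\ge cp\min\{1,(p\gamma_n)^{-2}\}$. In both cases $\hat d_2\xrightarrow{p}\infty$.

By de Jong (1987), a standardized Rademacher quadratic form with zero diagonal is asymptotically normal if the operator norm of its matrix is of smaller order than its Hilbert–Schmidt norm. The off-diagonal part of $H$ has operator norm at most one. So on $\{V_n\ge\hat d_2\}$, the conditional law of $\hat T_n^*$ approaches a centered normal law with variance $V_n/\hat d_2^2\le1$. On the complement, its conditional variance is below $1/\hat d_2$. Hence $\limsup\mathbb P(\hat T_n^*>y)\le1-\Phi(y)$ for every $y>0$, and the second assertion follows.

(iii) Both $d_n$ and $\hat d_2$ are at most $\sqrt n=o(\Delta_n)$, and $V_n\le n$. Applying (2) with $s_n=\Delta_n$, together with Theorem 1(a), gives $Q_n/b_n\xrightarrow{p}1$ and $b_n/\sqrt n\to\infty$. Under the null, $\hat T_n$ and $\hat T_n^*$ have the same law. Since $D_n^2\ge cn$, the bound on $\hat T_n^*$ just proved applies.

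(iv) By (1) and Lemma 5, $\mathbb EV_n=o(n)$. Applying (2) with $s_n=\sqrt n$ gives $Q_n=b_n+o_p(\sqrt n)$. By (11) and Step 5 above, $\hat d_2^2/n\xrightarrow{p}a_\kappa^2\,\mathbb E[\varepsilon^2\psi(\varepsilon)^2]$. Now use Theorem 1(b).

For the corollary, with probability arbitrarily close to one, $\hat\theta$ lies among a bounded number of deterministic grid points within $O(n^{-1/2})$ of $\theta_0$. For each such point, let $P'$ be the joint law of the covariates and residuals, and let $P$ be the law at $\theta_0$. Normality of $u$ gives $\mathrm{KL}(P'\|P)=O(1)$. The inequality
$$P'(E)\log\{1/P(E)\}\le\mathrm{KL}(P'\|P)+\log2$$
shows that $P'$ is contiguous to $P$. Contiguity preserves each of the three conclusions, and a union bound over the grid points completes the proof. □

### A.4 Proof of Theorem 3

Let $\xi=(\Sigma+\gamma_nI)^{-1/2}\varepsilon k_X$ and $d^\circ=\|\mathbb E(\xi\otimes\xi)\|_{\mathrm{HS}}$. The numerator of $T_n^\circ$ has mean $(n-1)\|\mathbb E\xi\|_{\mathcal H}^2$. By Hoeffding's variance formula, its variance is at most $2(d^\circ)^2+4nd^\circ\|\mathbb E\xi\|_{\mathcal H}^2$.

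So $T_n^\circ$ diverges if $\Lambda_n=n\|\mathbb E\xi\|_{\mathcal H}^2/d^\circ$ diverges, and is bounded in probability if $\Lambda_n$ is bounded. Since $cS\preceq\Sigma\preceq CS$,
$$\Lambda_n\asymp n\,\langle R,\mathsf K(\mathsf K+\gamma_nI)^{-1}R\rangle_{L^2}\big/d(\gamma_n).$$

(i) The range of $\Pi$ is invariant under $\mathsf K$. By Lemma 2(c), $\mathsf K$ has norm at most $\tau^m$ there, and $\langle R,\mathsf KR\rangle\sim e^{-t}\tau^m\{\mathbb E(R\pi)\}^2$. Since $d(p^{-m})\le p^{m/2}$, we get $\Lambda_n\ge cnp^{-m/2}$.

(ii) Let $x,y$ be independent copies of $X$, and put $W=\sum_{s\le m}(x_s-y_s)^2$. For $j<M$, each monomial of $W^j$ has degree less than $M$ in $x$ or in $y$. Hence $\mathbb E\{R(x)R(y)W^j\}=0$. Taylor's formula for $e^{-\tau W/2}$ gives $\langle R,\mathsf KR\rangle\le Cp^{-M}$.

The inner product in $\Lambda_n$ is therefore at most $C\min(1,p^{-M}/\gamma_n)$. The eigenvalues of level $M$ give $d(\gamma_n)\ge cp^{M/2}\min(1,p^{-M}/\gamma_n)$. Thus $\Lambda_n\le Cnp^{-M/2}$.

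(iii) For $\epsilon>0$, put
$$R(x)=\operatorname{sgn}(x_1)\,1\{2\le|x_1|\le2+\epsilon\}-P_\epsilon(x_1)\,1\{|x_1|\le1\}.$$
Here $P_\epsilon$ is the unique polynomial of degree less than $M$ that gives the required orthogonality. It is odd by uniqueness, and its coefficients are $O(\epsilon)$. For small $\epsilon$, we have $\{R=1\}=\{2\le x_1\le2+\epsilon\}$. So $\mathbb E(\pi(X)\mid R=1)\ge2$, and $R$ is regular. □

### A.5 Proof of Theorem 4

By (1), $\Delta_n/d_n=p^{\kappa-m+(\beta+\delta(\beta))/2+o(1)}$.

(i) Put $s_n=(2\mathbb EV_n)^{1/2}$. By Lemma 5, $s_n\ge cd_n$ and $2V_n/s_n^2\xrightarrow{p}1$. Also $\Delta_n=o(d_n)$, so $b_n/s_n\to0$.

Pass to a subsequence along which $Q_n^*/s_n$ has a limit law $F$, and $d_n$ either diverges or is bounded. By (2), $Q_n/s_n$ has the same limit. It suffices to show that $F$ is continuous and that the conditional law of $Q_n^*/s_n$ converges to $F$ in probability. If $d_n\to\infty$, both follow from de Jong's theorem as in Section A.3.

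Suppose that $d_n$ is bounded. For $\phi$ as in Theorem 1, let $W$ be the conditional mean of $\phi(Q_n^*/s_n)$ given the data. Up to a negligible error, $Q_n^*=Q_n^{*(j)}+v_jL+B$, with $L\prec n^{-1/2}$ and $B\prec n^{-1}$ by (3). In a Taylor expansion, the term $v_jL$ has conditional mean zero. Hence $W-W^{(j)}\prec n^{-1}$, and (9) gives $W-\mathbb EW\prec n^{-1/2}$. This proves the conditional convergence.

For continuity, consider a multilinear quadratic form in Rademacher variables with unit variance and all influences at most $\iota$. It puts mass at most $C(\epsilon^{1/2}+\iota^{1/16})$ on any interval of length $\epsilon$ (Mossel et al., 2010, Theorem 2.1; Carbery & Wright, 2001). Here we may take $\iota=2\max_i\sum_{j\ne i}H_{ij}^2/V_n$, which is $o_p(1)$ by Lemma 5. So $F$ is continuous.

(ii) Lemma 5 gives $\mathbb EV_n=o(\Delta_n^2)$. Applying (2) with $s_n=\Delta_n$ yields $Q_n/b_n\xrightarrow{p}1$. By Chebyshev's inequality, the critical value is at most $(2V_n/\alpha)^{1/2}=o_p(b_n)$. □

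## Appendix B. Auxiliary Lemmas

### B.1 Results on the Gaussian Kernel

Below, $\|\cdot\|_q$ is the norm of $L^q(\mathbb P_X)$.

**Lemma 2.**

(a) For $q\ge2$ and $D>0$, there is $C$ such that $\|F\|_q\le C(\|F\|_2+p^{-D}\|F\|_{\mathcal H})$ for all $F\in\mathcal H$ and all large $p$.

(b) For some constant $a_0\in(0,1]$, the event that $(k(X_i,X_j))_{i,j\le n}\succeq a_0I$ is overwhelming.

(c) $|\Pi k_y(x)|\le\tau^m|\pi(x)\pi(y)|$. For independent copies $x,y$ of $X$,
$$\Pi k_y(x)=e^{-t}\tau^m\pi(x)\pi(y)+O_\prec(p^{-m-1/2}).$$

Proof: Put $\Gamma(x)=e^{-\tau\|x\|^2/2}$. Then $k(x,y)=\sum_i\Gamma(x)\Gamma(y)(\tau x^\top y)^i/i!$, and every term is a positive semidefinite kernel.

(a) Split the series at $i=J$. This gives $F=\Gamma P+F_2$, where $P$ is a polynomial of degree less than $J$, and $F_2$ has norm at most $\|F\|_{\mathcal H}$ in the space of the tail kernel. The tail kernel is bounded in absolute value by $\min(1,|\tau x^\top y|^J)$, so its Hilbert–Schmidt norm is $O(p^{-J/2})$. Hence
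$$\|F_2\|_\infty\le\|F\|_{\mathcal H},\qquad\|F_2\|_2^2\le Cp^{-J/2}\|F\|_{\mathcal H}^2 .$$
For $J\ge2qD$, it follows that $\|F_2\|_q\le Cp^{-D}\|F\|_{\mathcal H}$.

Polynomials of bounded degree in i.i.d. variables with all moments satisfy $\|P\|_q\le C\|P\|_2$, with $C$ independent of $p$. This is the hypercontractive inequality of Mossel et al. (2010, Section 3), applied to the orthonormal polynomials of each coordinate. Moreover,
$$\|P\|_2\le e^t\|\Gamma P\|_2+\|P\|_4\,\mathbb P(\|X\|^2>2p)^{1/4},$$
and the last term is $o(\|P\|_2)$. So $\|\Gamma P\|_q\le\|P\|_q\le C\|\Gamma P\|_2$, which proves (a).

(b) The event that $p/2\le\|X_i\|^2\le2p$ and $|X_i^\top X_j|\le p^{2/3}$ for all $i\ne j$ is overwhelming. On this event, the Gram matrix of the term of degree $3m$ has diagonal entries at least $e^{-2t}(t/2)^{3m}/(3m)!$. Its absolute off-diagonal row sums are $O(np^{-m})=o(1)$. Gershgorin's theorem gives (b).

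(c) By the mean value theorem, the odd part in $x_s$ of $e^{-\tau(x_s-y_s)^2/2}$ equals $\tau x_sy_se^{-\xi_s}$, with $0\le\xi_s\le\tau(x_s^2+y_s^2)$. The remaining factor of the kernel is $\exp\{-\tau\sum_{s>m}(x_s-y_s)^2/2\}$. It is at most one and equals $e^{-t}+O_\prec(p^{-1/2})$. □

### B.2 Leave-One-Out Results

For a mixed sample, put
$$\varphi_j=\varphi(z_j,a^{(j)}(X_j)),\qquad\omega_j=z_j\varphi_j,\qquad w_j=\rho^{-1}\{\varphi_j-\omega_jf^{(j)}(X_j)\}.$$

**Lemma 3.** On the event of Lemma 2(b), $a^{(j)}(X_j)\ge a_0$ for all $j$, and for $i,l\ne j$,
$$g_j=\rho^{-1}\varphi_jG^{(j)}(X_j,\cdot),\qquad G(x,y)=G^{(j)}(x,y)-\rho^{-1}\omega_jG^{(j)}(X_j,x)G^{(j)}(X_j,y),\tag{6}$$
$$f=f^{(j)}+w_jG^{(j)}(X_j,\cdot),\qquad f=\sum_jw_jk_j,\tag{7}$$
$$H_{jj}=\rho^{-1}\omega_ja^{(j)}(X_j),\qquad H_{jl}=\varphi_jg_l^{(j)}(X_j),\qquad H_{il}=H_{il}^{(j)}-\omega_jg_i^{(j)}(X_j)g_l^{(j)}(X_j).\tag{8}$$
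On the whole sample space, these identities hold up to negligible errors.

Proof: The operator $\rho(A^{(j)})^{-1}$ is positive, and it is the identity on the orthogonal complement of $\operatorname{span}\{k_l:l\ne j\}$. So $a^{(j)}(X_j)$ is at least the squared distance from $k_j$ to this span, which is at least $a_0$. The truncation in $\varphi$ is therefore inactive.

The Sherman–Morrison formula for $A=A^{(j)}+z_j^2k_j\otimes k_j$ gives (6), (8) and the first part of (7). The second part follows from the first and from $\rho f=\sum_jz_j(1-z_jf(X_j))k_j$.

Finally, $|G|$, $|H_{ij}|$ and $\|g_j\|_{\mathcal H}$ are at most one, and $\|f\|_{\mathcal H}\le\sqrt n$. All terms thus have polynomially bounded moments, so the exceptional event contributes a negligible error. □

We use the following consequence of Burkholder's inequality. Let $W$ be a function of the sample and of an independent variable $x$, and let $W^{(j)}$ not depend on pair $j$. Then, for $q\ge2$,
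$$\|W-\mathbb E(W\mid x)\|_{L^q}\le C_q\Big(\sum_j\|W-W^{(j)}\|_{L^q}^2\Big)^{1/2}.\tag{9}$$

**Lemma 4.** Let $x,y$ be independent copies of $X$, independent of a mixed sample. Let $x'$ be $x$ with some of its first $m$ coordinates negated. Then:

(a) $G(y,x)\prec\bar\gamma d_n$, $\ G(y,x)-G(y,x')\prec\sqrt{\bar\gamma/p}$, $\ f(x)\prec1$, and $w_j\prec1/\rho$.

(b) Both $g_j(x)$ and $f(x)-f^{(j)}(x)$ are $O_\prec(d_n/n)$. Both change by $O_\prec((np)^{-1/2})$ when $x$ is replaced by $x'$.

(c) $\bar a(x')=\bar a(x)$, $\ a(x)-\bar a(x)\prec n^{-1/2}$, and $a(x)-a(x')\prec(np)^{-1/2}$.

(d) $\Pi f(x)\prec\Delta_n/n$, $\ f(x)\prec\sigma/\sqrt n$, and $f(x)-f(x')\prec\eta$.

Proof: Consider $N$ i.i.d. vectors of norm at most one, with second-moment operator $\Omega$ and empirical version $\hat\Omega$. If $9N^{-1}\log(N/\epsilon)\le\lambda\le\|\Omega\|$, then $\Omega+\lambda I\preceq2(\hat\Omega+\lambda I)$ with probability at least $1-\epsilon$ (Rudi et al., 2013, Lemma 3.6).

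Apply this to $\min(|\varepsilon_j|,1)k_j$ with $\lambda=(\log n)^2/n$. Here $\Omega\succeq cS$, $|z_j|\ge|\varepsilon_j|$ and $\bar\gamma\ge1/n$. So the following event is overwhelming:
$$S+\bar\gamma I\preceq C(\log n)^2A/n.\tag{10}$$

(a) On this event, the integral operator with kernel $G$ lies between $0$ and $C(\log n)^2\bar\gamma\,\mathsf K(\mathsf K+\bar\gamma I)^{-1}$. Its Hilbert–Schmidt norm is therefore $O_\prec(\bar\gamma d_n)$. Since $\|G(x,\cdot)\|_{\mathcal H}\le1$, we can apply Lemma 2(a) in one variable, then Minkowski's inequality, then Lemma 2(a) in the other variable. This gives the first bound.

The event (10) also gives $\|F\|_2^2\le C(\log n)^2\langle F,AF\rangle_{\mathcal H}/n$ for all $F\in\mathcal H$. For $F=\rho A^{-1}(k_x-k_{x'})$,
$$\langle F,AF\rangle_{\mathcal H}\le\rho\|k_x-k_{x'}\|_{\mathcal H}^2\le\rho\tau\|x-x'\|^2\prec\rho/p .$$
For $F=f$, we have $\langle f,Af\rangle_{\mathcal H}=\sum_{i,j}H_{ij}\le n$. Lemma 2(a) now gives the second and third bounds. Applying the third bound to $f^{(j)}(X_j)$ gives the fourth.

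(b) This follows from (6), (7) and part (a) for the sample without pair $j$, since $\bar\gamma/\rho=1/n$ and $\rho\ge1$.

(c) Fix $s\le m$. Negate coordinate $s$ of every $X_j$, and negate every $z_j$. This preserves the law of a mixed sample. It reflects $a$ in coordinate $s$, and it reflects and negates $f$. Hence the mean function of $a$ is even, and that of $f$ is odd, in each of the first $m$ coordinates.

By (6), part (a) and $\bar\gamma d_n\le\sqrt{\bar\gamma}$, deleting one pair changes $a(x)$ by $O_\prec(1/n)$. It changes $a(x)-a(x')$ by $O_\prec(1/(n\sqrt p))$. Now apply (9). The first increment bound also covers the change in the mean of $a(x)$ when the sample size differs from $n-1$ by $O(1)$.

(d) By (7) and Lemma 2(c), $\Pi f(x)=\sum_jw_j\Pi k_j(x)\prec np^{-m}/\rho=\Delta_n/n$. By the oddness just shown,
$$\mathbb E(f(x)\mid x)=\mathbb E(\Pi f(x)\mid x)\prec\Delta_n/n .$$
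Part (b) and (9) then give $f(x)\prec d_n/\sqrt n+\Delta_n/n$ and $f(x)-f(x')\prec p^{-1/2}+\Delta_n/n$. □

**Lemma 5.** For $i\ne j$, $H_{ij}\prec d_n/n$. Moreover, $V_n-\mathbb EV_n\prec d_n^2/\sqrt n$, and $\mathbb EV_n\ge cd_n^2$ whenever $n\gamma_n\ge1$. For every sequence $\gamma_n$, the quantity $D_n^2=\mathbb E\hat d_2^2$ satisfies
$$D_n^2\ge c(d_n^2+n/\rho^2),\qquad\hat d_2/D_n\xrightarrow{p}1 .$$

Proof: The first bound follows from (8) and Lemma 4(b).

Let $\mathbf g=(g_l^{(j)}(X_j))_{l\ne j}$, so that $\|\mathbf g\|^2\prec d_n^2/n\le1$. The off-diagonal part of $H^{(j)}$ has operator norm at most one. Hence (8) gives, up to a negligible error,
$$|V_n-V_n^{(j)}|\le2\varphi_j^2\|\mathbf g\|^2+2\omega_j\|\mathbf g\|^2+\omega_j^2\|\mathbf g\|^4\prec d_n^2/n .$$
Inequality (9) gives the second bound.

Suppose that $n\gamma_n\ge1$, so that $|\varphi(z_j,a)|\ge|\varepsilon_j|/(1+\varepsilon_j^2)$ for $a\le1$. By (6) and (8), on an overwhelming event,
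$$H_{12}^2\ge\rho^{-2}\,\frac{\varepsilon_1^2}{(1+\varepsilon_1^2)^2}\,\frac{\varepsilon_2^2}{(1+\varepsilon_2^2)^2}\,G^{(1,2)}(X_1,X_2)^2 .$$
The conditional means of the two fractions given the covariates are bounded below, because $R$ is bounded and $u$ has no atoms. Operator convexity of the inverse gives
$$\mathbb E(A^{(1,2)})^{-1}\succeq(\rho I+n\Sigma)^{-1}\succeq cn^{-1}(S+\bar\gamma I)^{-1}.$$
So the kernel $\mathbb EG^{(1,2)}$ has Hilbert–Schmidt norm at least $c\bar\gamma d_n$. Jensen's inequality gives $\mathbb EH_{12}^2\ge cd_n^2/n^2$, and hence $\mathbb EV_n\ge cd_n^2$.

For the diagonal, (8) and Lemma 4(c) give, for every $\gamma_n$,
$$\rho H_{jj}=(\bar a(X_j)\vee a_0)\,\omega(z_j,\bar a(X_j))+O_\prec(n^{-1/2}).\tag{11}$$
The leading terms are i.i.d., have bounded moments, and are at least $a_0\varepsilon_j^2/(1+\varepsilon_j^2)$. So $\sum_jH_{jj}^2$ has mean of order $n/\rho^2$, and its ratio to its mean tends to one in probability.

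Since $\hat d_2^2=V_n+\sum_jH_{jj}^2$, the last two claims follow. When $n\gamma_n<1$, we use $d_n^2\le n=n/\rho^2$ in place of the lower bound on $\mathbb EV_n$. □
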